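# Limits of Depot-Fixing Inequalities and Branch-and-Cut for Random Asymmetric Multi-Depot Routing Problems with Short Tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the branch-and-cut framework of Uit het Broek et al. under independent uniform arc costs, the continuous version of their Class I benchmark. There are $n$ customers and $\Theta(n)$ depots. For a fixed $\ell\ge3$, either tours have at most $\ell$ customers, or each of $n/\ell$ depots must run one tour. The expected optimum is $\Theta(n^{1/(\ell+1)})$, but all inequalities of the framework together give an expected bound of only $O(1)$. With high probability, every tree that uses these inequalities and branches on arcs has $2^{\Omega(n/\log^8n)}$ leaves. We then add every inequality that follows from requiring vehicles to return to their own depot *class*, ignoring the upper tour size limit, over all partitions of the depots into $q$ classes. For $\ell$ above an absolute constant, the expected bound is $q^{\Theta(1/\ell)}$ up to a factor $O(\ell\log n)$. A bounded gap therefore requires $n^{\Omega(1)}$ classes. In contrast, one explicit inequality of a different kind recovers a constant fraction of the expected optimum.

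**Keywords.** Branch-and-cut, valid inequalities, multi-depot, random costs, superconcentrators.

## 1 Introduction

We consider a customer set $V$ of size $n$ and a depot set $D$ of size $r$. The arc set $A$ contains all ordered pairs of distinct nodes except pairs of depots. The arc costs $c_e$ are independent and uniform on $[0,1]$. A tour is a directed cycle with exactly one depot, and a solution is a set of tours that visits each customer once. The minimum cost is denoted by OPT.

Fix an integer $\ell\ge3$, let $n\to\infty$ through multiples of $\ell$, and put
$$t=n/\ell,\qquad \alpha=1/(\ell+1).$$
All results hold for both of the following variants.

(i) **The Asymmetric Multi-Depot Traveling Salesman Problem (A-MDTSP) with all depots in use** [2, 3]. Here $r=t$, each depot has exactly one tour, and tour sizes are unrestricted.

(ii) **The Asymmetric Multi-Depot multiple Traveling Salesman Problem (A-MDmTSP)** [16]. Here $2t\le r\le n$, and each depot has at most $m$ tours, for any $m\ge1$. A tour has between $\ell^{\min}$ and $\ell$ customers, where $\ell^{\min}\le\lceil\ell/4\rceil$. This includes capacitated routing with unit demands.

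Uit het Broek et al. [16] developed $D_k$ depot constraints and several other inequalities for asymmetric multi-depot routing. These close on average 1.5% of the root gap under independent costs, against 9.5% and 13.8% for their other two cost classes. We ask how much stronger inequalities of the same kind could achieve.

Our first contribution concerns the inequalities of [16]. Even with exact separation, their expected bound is $O(1)$, whereas the expected optimum is $\Theta(n^\alpha)$. With these cuts and branching on arcs, certifying half of the optimum takes $2^{\Omega(n/\log^8n)}$ leaves with high probability (w.h.p.).

Our second contribution covers inequalities that have not yet been found. Path elimination and $D_k$ depot constraints split the depots into two classes and forbid paths between them. We take the entire integer hull of this requirement, without the upper size limit, and intersect these hulls over all partitions into $q$ classes. For $\ell$ above an absolute constant, the resulting bound $z_q$ satisfies
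$$(1-2^{-n})\,q^{\alpha}/30\ \le\ \mathbb E z_q\ \le\ C\ell\,q^{C/\ell}\ln n ,$$
with $C$ absolute. Trees that branch on arcs remain superpolynomial for $q\le n^{1/(4C)}$.

Third, we give a single inequality with expected bound $\Omega(n^\alpha)$. We also show that the upper bound procedure of [16], with a fixed neighborhood size, has expected value $\Omega(\sqrt n)$.

The closest average-case lower bounds we know are for the Euclidean TSP. Frieze and Pegden [9] prove a constant-factor gap and nearly exponential trees for the Held–Karp bound. Pegden and Sevekari [13] add combs of bounded size. Our gap is polynomial, and our inequalities have no restriction on support or coefficients. Two recent preprints provide a contrast. D'Ambrosio [6] solves the asymmetric TSP in polynomial expected time under our cost distribution. Christalla and Traub [5] prove a constant multi-depot integrality gap when nodes may be revisited, depots are optional and tour sizes are free.

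Section 2 defines the relaxations. Section 3 treats the known inequalities, Section 4 treats depot classes, and Section 5 treats branch-and-cut. Section 6 concludes.

## 2 Problem formulation

We identify arc sets with their incidence vectors. We write $x(S,T)$ for the total value of the arcs from $S$ to $T$, and $\delta^+(S)$ for the arcs leaving $S$. Implicit constants may depend on $\ell$, except in Sections 2.2 and 4.

### 2.1 Relaxations

An *open solution* is a set of depot-to-depot paths that visits each customer once, where a path need not end at its starting depot. Each depot has equal in- and out-degree and obeys the fleet constraint. Each path has at least $\ell^{\min}$ customers, with $\ell^{\min}=1$ in variant (i). An open solution is *short* if it also obeys the upper size limit, when there is one. Let $P^\circ$ be the convex hull of the short open solutions.

Let $F$ consist of the points of $P^\circ$ that satisfy the following inequalities of [16], for all $O\subseteq D$.

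* *Path elimination.* For distinct $i,j\in W\subseteq V$,
$$x(O,i)+x(j,D\setminus O)+x(W,W)\le|W|.\tag{1}$$
If $\ell^{\min}\ge2$, add $x(i,O)+x(D\setminus O,j)$ to the left side.
* *$D_k$ depot constraints.* For $W=\{i_1,\dots,i_k\}\subseteq V$, with $i_{k+1}$ standing for $D\setminus O$,
$$x(i_1,O\cup W)+\sum_{h=1}^k x(\{i_1,\dots,i_{h-1},i_{h+1}\},i_h)\le k,\tag{2}$$
and the same inequality with all arcs reversed.
* *CAT inequalities.* Take a cyclic sequence of $2a+1$ arcs. Consecutive arcs must share a customer as tail or as head, form a customer 2-cycle, or form a one-customer path between distinct depots. Chords are the other arcs from a shared tail to a shared head. The sequence and its chords have total value at most $a$.
* *T-combs.* Let $T_1,\dots,T_a$ be disjoint sets, each containing a depot. Let $H\subseteq V$ meet each of them without being contained in their union. Then $x(\delta^+(H))+\sum_jx(\delta^+(T_j))\ge a+1$.

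The last inequality is the directed form of the T-comb of [4]. The right side $2a+2$ printed in the working paper [16] applies to undirected cuts.

All other valid inequalities of [16] already hold on $P^\circ$. Apart from H-combs, their coefficients do not distinguish between depots. Redirecting the last arc of each path to its starting depot preserves their left sides and gives a feasible solution. H-combs have depot-free teeth, so the usual comb proof needs only degree balance, subtour elimination on customer sets, and parity. Thus $F$ is at least as strong as the full relaxation of [16].

For a coloring $\chi:D\to\{1,\dots,q\}$, let $P_\chi$ be the convex hull of the open solutions in which both ends of every path have the same color. For $2\le q\le r$, define
$$R_q=F\cap\bigcap_\chi P_\chi,\qquad z_q=\min\{cx:x\in R_q\}.$$
In variant (i), $R_r$ is the integer hull. In that variant $R_2$ already implies the multi-cut constraints $x(d,S)+x(V\setminus S,S)+x(V\setminus S,d)\ge1$ of [2], as one sees by giving depot $d$ its own color.

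### 2.2 Probabilistic tools

We use three published results.

* A minimum-cost perfect matching of a balanced complete bipartite graph with independent uniform costs has expected cost at most 2 [11]. We call it a *cheap matching*.
* Binomial Chernoff bounds also apply to sums of independent hypergeometric variables [10].
* A family of $N$-sets is *$\kappa$-spread* if a uniform member contains any given set $S$ with probability at most $\kappa^{-|S|}$. Under independent uniform weights, its lightest member has expected weight $O(N/\kappa)$. With probability at least $1/2$, some member has all its weights $O(\kappa^{-1}\log N)$ [8].

If $c^1,\dots,c^K$ are independent and uniform, then $c=1-(1-\min_ic^i)^K$ is uniform and $c\le Kc^i$ for every $i$. We call this coupling *splitting* a cost into $K$ copies.

Put $\varepsilon=1/40$. A $K$-regular bipartite multigraph with $s$ nodes per side is *$k$-expanding* if
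$$e(S,T)\le(|T|/s+\varepsilon)K|S|\tag{3}$$
for all $S,T$ on opposite sides with $|T|\le k|S|$. Its *normalized vector* is its adjacency vector divided by $K$.

**Lemma 1.** *There is an absolute $K_0$ such that the following hold for positive integers $k,s$ and $K\ge K_0k$.*

*(a) A union of $K$ independent uniform perfect matchings fails to be $k$-expanding with probability less than $1/s$.*

*(b) Given the costs between two $s$-sets, one can choose a $K$-regular $k$-expanding multigraph whose normalized vector has expected cost at most $2K+1$.*

*Proof.* (a) Fix $|S|=a\ge1$ and $1\le|T|=b\le ka$. We may assume $p=b/s\le1-\varepsilon$. The binary relative entropy of $p+\varepsilon$ with respect to $p$, divided by $\ln(e/p)$, is positive and continuous, and tends to $\varepsilon$ as $p\to0$. It is therefore at least some absolute $\gamma>0$. With $u=e/p$, inequality (3) fails with probability at most $u^{-\gamma Ka}$.

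Since $es/a\le ku\le u^k$, there are at most $2u^{2ka}$ pairs $S,T$ of these sizes. For $K_0=5/\gamma$ they contribute at most
$$2u^{-3ka}\le2(a/(es))^{3a}\le2(es)^{-3}.$$
Now sum over the at most $s^2$ pairs $a,b$.

(b) Split the costs into $K$ copies and take an optimal matching for each. By symmetry, these matchings are independent and uniform. Their average has expected cost at most $2K$. If their union is not expanding, use a fixed expanding multigraph, whose normalized vector costs at most $s$. ∎

For $K=\lceil K_0k\rceil$, we call the graph in (b) a *cheap $k$-expander*.

## 3 Model constraints and valid inequalities

Consider disjoint layers $L_0\subseteq D$ and $L_1,\dots,L_\ell\subseteq V$ of equal size. *Gap $j$* consists of the arcs from $L_j$ to $L_{j+1}$, with indices modulo $\ell+1$. When the layers have size $t$, a *layered solution* is a partition of them into $t$ tours that follow the gaps.

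In a uniform layered solution, the matchings in any $\ell$ gaps are independent and uniform. A uniform matching contains $a$ given arcs with probability at most $(t-a)!/t!\le(e/t)^a$. Hence, if an arc set $S$ has $\sigma$ arcs in its least used gap,
$$\Pr(S\text{ lies in a uniform layered solution})\le(e/t)^{|S|-\sigma}.\tag{4}$$

### 3.1 The optimal value

The order of OPT follows by standard arguments, as for minimum-weight graph factors [7]. We need the lower bound for every $q$.

**Theorem 1.** *For $2\le q\le r$, we have $z_q\ge q^\alpha/30$ with probability at least $1-2^{-n}$. Moreover, $\mathrm{OPT}\ge n^\alpha/60$ w.h.p., and $\mathbb E\,\mathrm{OPT}=\Theta(n^\alpha)$.*

*Proof.* Fix a coloring $\chi$ with classes of size at most $2r/q$. At most $2^n(n!/\tau!)(2n^2/q)^\tau$ open solutions with $\tau$ paths respect $\chi$. Each costs at most $z$ with probability at most $z^{n+\tau}/(n+\tau)!$. Since $(n+\tau)!\ge n!\,n^\tau$ and $n^\tau/\tau!\le e^n$, the expected number that cost at most $z$ is at most $(2ez)^{n+\tau}q^{-\tau}$.

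Summing over $\tau$, with probability at least $1-2^{-n}$ every such solution costs at least
$$f(\tau)=q^{\tau/(n+\tau)}/(4e).$$
A point of $R_q$ is a convex combination of these solutions. It lies in $P^\circ$, so their mean number of paths is at least $t$. If $\ln q\ge4$, then $f$ is increasing and convex on $[0,n]$, which gives $z_q\ge f(t)=q^\alpha/(4e)$. Otherwise $z_q\ge1/(4e)\ge q^\alpha/(4e^2)$.

Taking $q=r\ge t$ gives the lower bound on OPT. By (4), the layered solutions are $(t/e)^{1-\alpha}$-spread, which gives the upper bound. ∎

### 3.2 Path elimination, $D_k$, CAT and comb inequalities

Call $x$ *connected* if $x(\delta^+(S))\ge1$ whenever $S$ is a nonempty proper subset of a component of its support.

**Lemma 2.** *(a) If an open solution violates (1) or (2), then $W$ is the customer set of one of its paths, and this path joins $O$ and $D\setminus O$. For (2), the path visits $i_k,\dots,i_1$ in this order.*

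*(b) Let $x$ be connected and a convex combination of short open solutions without one-customer paths. Then $x$ satisfies all CAT and T-comb inequalities.*

*Proof.* (a) In (1), the depot terms at $i$ contribute at most 1, as do those at $j$, and $x(W,W)\le|W|-1$. A violation makes all three bounds tight, which gives the stated path.

In (2), each of the $k+1$ terms is at most 1, so a violation makes them all equal to 1. Thus $i_1$ is entered from $i_2$. If the path $i_h,\dots,i_1$ is used, entering $i_h$ from an earlier $i_j$ would close a customer cycle. So $i_h$ is entered from $i_{h+1}$. Finally, the arc leaving $i_1$ must enter $O$.

(b) In such an open solution, two consecutive arcs of a CAT have total value at most 1. If they share a customer as tail or head, this remains true after adding the chords with that tail or head. The sum of these $2a+1$ inequalities counts every arc and chord twice. Halve it and round down.

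For a T-comb, a tooth that splits a component contributes at least 1 through its own cut. Any other tooth contains a whole component that meets $H$. This component has a depot, so $H$ splits it. The component of a customer in $H\setminus\bigcup_jT_j$ is a further one that $H$ splits. The total is at least $a+1$. ∎

**Lemma 3.** *Let $x$ consist of $t-u$ node-disjoint tours with $\ell$ customers each, together with a doubly stochastic matrix in each gap of $\ell+1$ layers of size $u$ that avoid these tours. Suppose that in each gap all entries are at most $1/2$, and $x(S,T)\le2|S|/3$ whenever $|S|=|T|\le u/2$. Then $x\in F$.*

*Proof.* Decomposing each matrix into matchings writes $x$ as a convex combination of open solutions with $\ell$ customers per path. Thus $x\in P^\circ$.

If $x$ violates (1) or (2), so does one of these solutions. By Lemma 2(a), $W$ has exactly one node in each of $L_1,\dots,L_\ell$ and no others. In (2) we also have $i_1\in L_\ell$, so $x(i_1,W)=0$. In both cases the left side is at most
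$$2+x(W,W)\le2+(\ell-1)/2\le\ell,$$
a contradiction. The reversed form of (2) is symmetric.

By Lemma 2(b), it remains to show that $x$ is connected. Let $S$ be a nonempty proper subset of the union of the layers. If $|S\cap L_j|>|S\cap L_{j+1}|$ for some $j$, at least one unit leaves $S$ in gap $j$. Otherwise $S$ has the same size $a$ in every layer. By complementing, assume $a\le u/2$. Each of the at least four gaps then contributes at least $a/3$. ∎

**Theorem 2.** *In both variants, $\mathbb E\min\{cx:x\in F\}=O(1)$.*

*Proof.* Take $u=t$ and use the normalized vector of a cheap 1-expander in each gap. By (3), the hypotheses of Lemma 3 hold for $t\ge3$. ∎

### 3.3 A tour-counting inequality

For $A'\subseteq A$, let $\nu(A')$ be the number of tours inside $A'$ with at most $\ell$ customers. For fixed $\ell$, this number can be computed in polynomial time.

**Proposition 1.** *In both variants, the inequality*
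$$x(A\setminus A')\ge\alpha t-\nu(A')\tag{5}$$
*is valid. For $A'=\{e:c_e\le n^{\alpha-1}/4\}$, it gives together with $x\ge0$ an expected bound of $\Omega(n^\alpha)$.*

*Proof.* A solution has at least $t$ tours. At most $n/(\ell+1)=t-\alpha t$ of them have more than $\ell$ customers. All but at most $\nu(A')$ of the others use an arc outside $A'$. This proves (5).

For $p=n^{\alpha-1}/4$ and large $n$,
$$\mathbb E\nu(A')\le\sum_{j=1}^\ell(np)^{j+1}\le2\cdot4^{-\ell-1}n\le\alpha t/2.$$
The expected bound is therefore at least $p\alpha t/2$. ∎

## 4 Depot-class inequalities

We must find one cheap point that lies in $P_\chi$ for all $\chi$, including colorings chosen after the costs are known. We first build a cheap network that can sort $q$ colors while visiting all its nodes. We then modify it to respect the size limit. Finally, we place several copies in series to obtain exact membership in every hull.

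### 4.1 Routing networks

A *network of width $w$* is an acyclic digraph on customers with $w$ inputs (sources) and $w$ outputs (sinks). A *routing* is a set of $w$ disjoint input–output paths that covers all nodes. By acyclicity, routings are exactly the perfect matchings between non-outputs, viewed as tails, and non-inputs, viewed as heads. A fractional perfect matching, or *fractional routing*, is thus a convex combination of routings.

A *request* colors the inputs and outputs with $q$ colors, using each color equally often on the two sides. A routing *serves* the request if each path has ends of equal color.

The recursion below follows Pippenger's superconcentrators [14]. Its filler graphs play the role of Montgomery's robustly matchable graphs [12].

**Lemma 4.** *Let $h\ge1$ and $k\ge40$ be integers with $k^h\ge4q$. For each $w$ there is a network of width $w$ on at most $5(2h+3)w$ customers, fixed in advance, with a fractional routing $x$ of expected cost $O(hk\ln(2w))$ and the following property. For all arc weights $\omega\ge0$, every request is served by a routing $y$ with $\omega y\le C_1\,\omega x$. The constant $C_1\ge1$ is absolute.*

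*Proof.* For $w<40$, use a complete bipartite graph with all values equal to $1/w$.

*Construction.* Otherwise write $w=4s+j$ with $0\le j\le3$. Take layers $X_0,\dots,X_{2h}$, each with four *cells* of size $s$ and $j$ spare nodes. The inputs are $X_0$ and the outputs are $X_{2h}$. Let $Z_i$ be the union of the first three cells of $X_i$. Take two further layers $Y,Y'$, each with three cells and $j$ spare nodes, and a recursively built subnetwork of width $3s+j$. Give mass $2/3$ to the cells in the sets $Z_i$, and mass 1 to all other cells. Each layer then has mass 3.

The vector $x$ is the sum of the subnetwork's vector and the following parts.

* *Fast arcs.* From $Z_i$ to $Z_{i+1}$, for $0\le i<2h$, take one third of the normalized vector of a cheap $k$-expander.
* *Filler arcs.* Consider the layer pairs $(X_i,X_{i+1})$ for $i\le2h-2$, $(X_{2h-1},Y)$ and $(Y',X_{2h})$. Join each cell of the first layer to each cell of the second by a cheap 4-expander. Scale its normalized vector by $\mu\mu'/3$, where $\mu,\mu'$ are the two masses. Match the spare nodes with value 1.
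* *Links.* Take cheap matchings from $Y$ to the inputs of the subnetwork, and from its outputs to $Y'$.

All required degrees equal 1, so $x$ is a fractional routing. The new *level* has at most $(2h+3)w$ nodes and expected cost $O(hk)$. Since $3s+j\le0.8w$, the size and cost bounds follow.

*Filler matchings.* We claim that after deleting any $s$ nodes from each $Z_i$, every filler pair has a perfect matching. Ignoring spare nodes, each side has $3s$ nodes and an intact cell. It suffices to check Hall's condition for sets $S$ of size at most $\lceil3s/2\rceil$ on either side.

Some cell contains a quarter of $S$. By (3), $S$ has at least $\min\{|S|,(1-\varepsilon)s\}$ neighbors in each opposite cell before the deletion. If $|S|\le(1-\varepsilon)s$, the intact cell suffices. Otherwise $S$ has at least $3s-4\varepsilon s\ge|S|$ surviving neighbors.

*Fast paths.* Put $N=3s$, and let $K$ be the degree of the fast graphs. Call an edge of a fast graph *heavy* if its weight exceeds $\varepsilon^{-2}$ times the average in that graph, and *light* otherwise. Each fast graph has at most $\varepsilon^2KN$ heavy edges. We find $s$ disjoint light paths from $Z_0$ to $Z_{2h}$, each with ends of equal color.

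Suppose that $u<s$ paths have been found. In $Z_h$, block the used nodes. For $i=h-1,\dots,0$, block a node of $Z_i$ if

1. it is used, or
2. it has more than $\varepsilon K$ heavy outgoing edges, or
3. it has more than $(1/3+3\varepsilon)K$ edges to blocked nodes of $Z_{i+1}$.

By induction, at most $(1/3+2\varepsilon)N$ nodes per layer are blocked. Indeed, rule 1 blocks at most $N/3$ nodes and rule 2 at most $\varepsilon N$. If rule 3 applied to a set of more than $\varepsilon N\ge N/k$ nodes, this set and the blocked part of $Z_{i+1}$ would violate (3).

An unblocked node has at least $(2/3-4\varepsilon)K$ light edges to unblocked nodes. By (3), an unblocked set $S$ reaches at least $\min\{k|S|,(2/3-5\varepsilon)N\}$ unblocked nodes in one light step. Now $2/3-5\varepsilon>1/2$ and $k^h\ge4q$. Hence any set of at least $s/(2q)$ unblocked nodes of $Z_0$ reaches more than half of $Z_h$. Apply the mirror argument to $Z_{2h},\dots,Z_h$.

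Pair the $w-u$ unused inputs with unused outputs of the same color. Discard every pair with an end that is blocked or lies outside $Z_0\cup Z_{2h}$. Since $s\ge10$, at least
$$(4s+j-u)-2(s+j)-4\varepsilon N\ \ge\ 0.7s-2\ \ge\ s/2$$
pairs remain. Some color occurs in at least $s/(2q)$ of them. The sets reached from their two sides intersect in $Z_h$, which gives another path.

*Completion.* Filler matchings and links connect the remaining inputs and outputs to the subnetwork. They induce a request there, which we serve recursively.

In a fast graph of average weight $\bar\omega$, the paths use weight at most $\varepsilon^{-2}s\bar\omega$, while the graph contributes $s\bar\omega$ to $\omega x$. Each filler or link arc is used at most once, and its value in its part of $x$ is at least an absolute positive constant. Summing over the parts and levels gives $\omega y\le C_1\omega x$. ∎

### 4.2 Tour size constraints

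Paths in this network can have logarithmic length. The next lemma removes this obstacle.

**Lemma 5.** *Under the assumptions of Lemma 4, there is a* block *of at most $26hw$ customers with $w$ inputs and $w$ outputs, and a vector $\bar x$ of expected cost $O(hk\ln(2w))$, with the following properties. A block routing means any cover of the block by $w$ disjoint input–output paths in $A$.*

*(a) $\bar x$ is a convex combination of block routings whose paths have at most $56h$ nodes.*

*(b) For any real arc weights $\omega$, let $\mu$ be the least weight of a block routing. Every request is served by a block routing $y$ with $\omega y-\mu\le2C_1(\omega\bar x-\mu)$.*

*Proof.* Let $N_0\supset N_1\supset\cdots$ be the nested networks of Lemma 4. Their widths satisfy $w_i\le0.8^iw$, so $\sum_{i\ge8}w_i\le w$. Add a new input layer $E$ of size $w$. For $i\ge8$, fix disjoint sets $E_i\subseteq E$ and disjoint sets $E_i'$ of inputs of $N_0$, both of size $w_i$. Join each $E_i$ to $E_i'$, and the rest of $E$ to the remaining inputs, by cheap matchings. Call the resulting fractional routing $x^0$. It still has the property of Lemma 4.

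To *detach* $N_i$, for $i\ge8$, remove its links with the layers $Y,Y'$ of level $i-1$, and remove the matching from $E_i$ to $E_i'$. Insert cheap matchings from $Y$ to $Y'$, from $E_i$ to the inputs of $N_i$, and from the outputs of $N_i$ to $E_i'$. Let $\Delta_i$ be the resulting change in the vector.

For any index set $I$, the vector $x^I=x^0+\sum_{i\in I}\Delta_i$ is a fractional routing of an acyclic network. Indeed, the levels fall into pieces, and a path passes through $E$, at most one detached piece, and then the top piece. Define
$$\bar x=\tfrac12(x^0+x^{\rm all})=\tfrac12(x^{\rm odd}+x^{\rm even}).\tag{6}$$
The size and cost bounds follow from Lemma 4.

In $x^{\rm odd}$ and $x^{\rm even}$, the top piece has at most nine levels and every other piece has at most two. Paths therefore have at most $11(2h+3)+1\le56h$ nodes. This proves (a).

For (b), let $\mu_0\ge\mu$ be the least weight of a routing of the undetached network. Assignment duality gives reduced weights $\omega'\ge0$ on its arcs, with $\omega'y=\omega y-\mu_0$ for each of its fractional routings $y$. Lemma 4 then serves the request with $\omega y-\mu_0\le C_1(\omega x^0-\mu_0)$. Since $C_1\ge1$, the same holds with $\mu$ in place of $\mu_0$. Finally, (6) and $\omega x^{\rm all}\ge\mu$ give $\omega x^0-\mu\le2(\omega\bar x-\mu)$. ∎

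### 4.3 A point in every hull

**Theorem 3.** *There are absolute constants $C$ and $\ell_0$ such that, in both variants, for $\ell\ge\ell_0$ and $2\le q\le r$,*
$$\mathbb E z_q\le C\ell\,q^{C/\ell}\ln n.$$

*Proof.* We prove slightly more, for use in Section 5. Let $1\le u\le t$. Fix $\ell u$ customers and $w$ depots, where $w=u$ in variant (i) and $w=2u$ in variant (ii). We construct a vector $x$ on these nodes with the stated expected cost. Adding any $t-u$ node-disjoint tours with $\ell$ customers each, on other nodes, will give a point of $R_q$.

*Construction.* Set
$$B=\lceil2C_1\rceil,\quad \ell_0=200B,\quad h=\lfloor\ell/(200B)\rfloor,\quad k=\max\{40,\lceil(4q)^{1/h}\rceil\}.$$
Take $B$ disjoint blocks, with vectors $\bar x^1,\dots,\bar x^B$. They use at most $0.13\ell w$ customers. Arrange the other customers in $w$ chains whose sizes differ by at most one, using $O(\ell)$ cheap matchings between fixed sets. Each chain has at least $\lfloor0.37\ell\rfloor\ge\ell^{\min}$ customers.

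Connect the depots, the chains, the $B$ blocks and the depots again in series by cheap matchings. The resulting vector $x$ has expected cost $O(\ell k\ln n)$, and $k\le40q^{400B/\ell}$.

By Lemma 5(a), $x$ is a convex combination of short open solutions on its nodes. Indeed, in variant (ii) their paths have at most $\lceil\ell/2\rceil+56hB\le\ell$ customers.

*Depot classes.* Fix any request between the $w$ depot departures and the $w$ depot arrivals. We claim that $x$ is a convex combination of open solutions that serve it. By the separation theorem, it suffices to find for each real $\omega$ one such solution $y$ with $\omega y\le\omega x$.

Let $\mu_b$ be the least weight of a routing of block $b$, and put $g_b=\omega\bar x^b-\mu_b\ge0$. Choose $b^*$ to minimize $g_b$. Use minimum-weight routings in all other blocks. These choices induce a request on block $b^*$, which we serve by Lemma 5(b). Then
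$$\omega y-\omega x\le2C_1g_{b^*}-\sum_{b=1}^Bg_b\le0.$$
This proves the claim. Hence $x$, with the added tours, lies in every $P_\chi$. By Lemma 2(a), it satisfies (1), (2) and the reversed form of (2).

*Remaining inequalities.* By Lemma 2(b), it suffices to show that $x$ is connected. Let $S$ be a nonempty proper subset of its nodes. If $S$ or its complement contains no depot, subtour elimination gives $x(\delta^+(S))\ge1$. Otherwise color the departures by membership in $S$. Color the arrivals in the same way, but exchange the colors of one depot inside $S$ and one outside. Every solution serving this request leaves $S$, so the claim gives $x(\delta^+(S))\ge1$. ∎

## 5 Branch-and-cut algorithm

### 5.1 The upper bound procedure

The procedure of [16] keeps all depot arcs and, at each customer, the $\delta$ cheapest arcs to other customers. Let $\mathrm{OPT}_\delta$ be the optimum on these arcs, or $\infty$ if they contain no solution.

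**Proposition 2.** *In both variants, $\mathbb E\,\mathrm{OPT}_\delta=\Omega\big(\sqrt{n/\delta^{\ell-1}}\big)$.*

*Proof.* Let $A'$ consist of the retained customer arcs and the depot arcs of cost at most $p$. Depot costs are independent of the retained customer arcs, so $\mathbb E\nu(A')\le\ell n^2\delta^{\ell-1}p^2$. Choose $p$ so that the right side equals $\alpha t/2$. In a restricted solution, each arc outside $A'$ costs more than $p$. By (5), the expected cost is at least $p\alpha t/2$. ∎

### 5.2 Size of the search tree

An *$R$-tree* is a finite binary tree whose internal nodes branch on $x_e=0$ or $x_e=1$. At each leaf, every point of the relaxation $R$ that satisfies the fixings must cost at least $\mathrm{OPT}/2$. A completed branch-and-cut run gives such a tree if it branches on arcs and its cuts are valid for $R$. This holds for any separation routines, branching rule and incumbent.

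Our arguments use the adversary method of Pudlák and Impagliazzo [15]. The use of expansion to control endangered nodes is in the spirit of Arora et al. [1].

**Theorem 4.** *In both variants, for fixed $\ell\ge3$, w.h.p. every $F$-tree has $2^{\Omega(n/\log^8n)}$ leaves.*

*Proof.* Put
$$\Lambda=\lceil\ln n\rceil,\quad K=\Lambda^3,\quad J=(\ell+1)K,\quad M=\Lambda^8,\quad d=\lfloor n/\Lambda^8\rfloor.$$
Fix layers $L_0,\dots,L_\ell$ of size $t$.

*Step 1: tours with one especially cheap arc.* Split the costs into $J$ copies, and assign $K$ copies to each *type* $j\in\{0,\dots,\ell\}$. In a copy of type $j$, split each arc outside gap $j$ further into $M$ parallel copies. Consider the family of layered solutions, together with a choice of parallel copy for each arc.

Let $S$ be a subset of a member of this family, with $\sigma$ arcs in its least used gap. At least $\ell\sigma$ of its arcs lie outside gap $j$. By (4), a uniform member contains $S$ with probability at most
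$$(e/t)^{|S|-\sigma}M^{-\ell\sigma}\le\kappa^{-|S|},\qquad \kappa=(tM/e)^{1-\alpha},$$
where we use $\kappa\le t/e$ for large $n$. Apply [8] to $\Lambda$ independent samples. With probability at least $1-2^{-\Lambda}$, some member has all weights at most $p=O(\Lambda^2/\kappa)$.

In each of the $J$ copies, select a member with the smallest maximum weight, breaking ties at random. By symmetry, this gives $J$ independent uniform layered solutions. Call their tours *listed*, counted with multiplicity. W.h.p. the following hold.

(A) Every arc of a listed tour costs at most $JMp$. In a tour of type $j$, the arc in gap $j$ costs at most $Jp$.

(B) For each $j$, the gap-$j$ arcs of the type-$j$ tours form a $K$-regular 1-expanding multigraph $G_j$. This is Lemma 1(a).

(C) Let the multigraph $\Gamma$ join two nodes once for each listed tour that contains both. Every set $W$ with $|W|\le t/J$ spans at most $\Lambda|W|$ edges.

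To verify (C), note that between any two layers $\Gamma$ is a union of $J$ independent uniform matchings. The number of their edges inside $W$ has mean at most $|W|$. It exceeds $\alpha^2\Lambda|W|$ with probability at most
$$\big(e/(\alpha^2\Lambda)\big)^{\alpha^2\Lambda|W|}\le n^{-3|W|}$$
for large $n$. A union bound over sets and layer pairs gives (C).

From now on assume (A)–(C) and $\mathrm{OPT}\ge n^\alpha/60$.

*Step 2: choosing tours.* We maintain a set of disjoint *chosen* tours, whose nodes are *covered*. A listed tour is *live* if it has no covered node. The *damage* of an uncovered node is its number of $\Gamma$-edges to covered nodes. It bounds the number of its listed tours that are not live. Put $g=10(\ell+2)\Lambda$. By (C), choosing one tour raises any damage by less than $g/2$.

A *move* chooses an arbitrary live tour. It is followed by *repairs*: while some uncovered node has damage at least $g$, choose a live tour through an uncovered node of maximum damage.

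We claim that during any $d$ moves, at most $2d$ tours are chosen and all damages remain $O(\Lambda^2)$. Consider any stage with at most $2d+1$ chosen tours, and let $a_0$ be their number. For $i\ge1$, let $S_i$ contain the nodes that have had damage at least $ig$ while uncovered. Let $a_i\le|S_i|$ count the repairs made at nodes whose damage was then at least $ig$.

Every node of $S_{i+1}$ has at least $g/2$ edges to the tours counted by $a_i$. This is clear for $i=0$. For $i\ge1$, its damage first reaches $ig$ at a value below $ig+g/2$. All later tours chosen while it is uncovered are counted by $a_i$.

If $|S_{i+1}|>a_i/2$, take $a=\lfloor a_i/2\rfloor+1$ of its nodes together with the nodes of those tours. These at most $(2\ell+3)a\le t/J$ nodes span at least $ga/4>(2\ell+3)\Lambda a$ edges, contradicting (C). Hence
$$a_{i+1}\le|S_{i+1}|\le a_i/2 .$$
It follows that repairs do not outnumber moves, so $a_0\le2d$. It also follows that $S_i$ is empty for $i>\log_2n$, so damages are $O(\Lambda^2)=o(K)$. In particular, the next repair is always possible. This proves the claim.

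*Step 3: a cheap point.* After at most $d$ moves, each layer has the same number $u\ge t-2d$ of uncovered nodes. In $G_j$, keep the edges that come from live tours. Each uncovered node keeps at least $(1-\varepsilon)K$ of them. We seek a doubly stochastic matrix that puts at most $5/(4K)$ on each kept edge.

Let $U,U'$ be the uncovered nodes on the two sides, and let $e'$ count kept edges. By max-flow min-cut, it suffices that
$$\tfrac5{4K}\,e'(S,U'\setminus T)\ge|S|-|T|$$
for all $S\subseteq U$ and $T\subseteq U'$ with $|T|<|S|$. Exchanging the sides and replacing $(S,T)$ by $(U'\setminus T,U\setminus S)$ preserves this condition. We may therefore assume $\beta=|T|/t\le1/2$. By (B), the left side is at least
$$\tfrac54(1-2\varepsilon-\beta)|S|\ge(1-\beta)|S|\ge|S|-|T|.$$

Again by (B), the entries of the matrix are at most $\frac54(1/t+\varepsilon)\le\frac12$. For $|S|=|T|\le u/2$ it satisfies $x(S,T)\le\frac54(\frac12+\varepsilon)|S|\le\frac23|S|$. By Lemma 3, these matrices and the chosen tours form a point of $F$. By (A) and $\alpha\le1/4$, its cost is at most
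$$(\ell+1)(tJp+2dJMp)=O(n^\alpha/\Lambda)<\mathrm{OPT}/2.$$

*Step 4: descending the tree.* We maintain two invariants. Arcs fixed to 1 lie on chosen tours, and arcs fixed to 0 lie on no chosen or live tour. Suppose the current node branches on $e$.

* If $e$ lies on a chosen tour, follow $x_e=1$.
* If $e$ lies on no chosen or live tour, follow $x_e=0$.
* Otherwise follow both branches, making one move in each. For $x_e=1$, choose a live tour containing $e$. For $x_e=0$, choose a live tour through the tail of $e$ that avoids $e$. Such a tour exists, since the tail lies on $J-o(K)$ live tours and by (C) at most $2\Lambda$ of them contain $e$.

At any node reached with at most $d$ moves, the point of Step 3 satisfies all fixings. Such a node is not a leaf. The tree therefore has at least $2^d$ leaves. ∎

**Theorem 5.** *Let $C$ and $\ell_0$ be as in Theorem 3. In both variants, for fixed $\ell\ge\ell_0$ and $2\le q\le n^{1/(4C)}$, w.h.p. every $R_q$-tree has $2^{\Omega(n^\alpha)}$ leaves.*

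*Proof.* Let $d=\lfloor\alpha n^\alpha/1000\rfloor$. Take the vector $x$ from the proof of Theorem 3 with $u=t-d$. By Markov's inequality, $cx=o(n^\alpha)$ w.h.p.

Descend the tree as in Step 4, but list all tours with $\ell$ customers and make no repairs. Every fixed arc then has a covered endpoint, and its value agrees with the chosen tours.

At a node reached with at most $d$ moves, extend the chosen tours to exactly $d$ disjoint tours. Relabel each covered node used by $x$ as a distinct uncovered node of the same kind outside $x$. There are enough such customers and depots. Each relabeling adds at most 2 to the cost.

Since $R_q$ is invariant under relabeling, the new vector and the chosen tours form a point of $R_q$. This point satisfies the fixings, and by Theorem 1 it costs at most
$$cx+3(\ell+1)d<\mathrm{OPT}/2.$$
The node is not a leaf, so the tree has at least $2^d$ leaves. ∎

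## 6 Conclusion

With independent uniform costs and linearly many short tours, the inequalities of [16] leave a polynomial gap, and branching on arcs needs nearly exponential trees. For large fixed $\ell$, no strengthening based on a bounded number of depot classes raises the expected bound above $O(\log n)$, unless it also uses the upper size limit. Inequality (5) avoids this barrier by counting cheap closed tours at all depots at once.

These results are asymptotic, and the constants in Section 4 are large. They do not cover general-purpose solver cuts, branching on sums of variables, or the A-MDTSP with optional depots and no size limit. It remains open whether the exponent in Theorem 3 can be lowered to $1/(\ell+1)$, and whether the bound of Theorem 4 holds for $R_2$.
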